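# On Over-Relaxed Mann Viscosity Algorithms for Strict Pseudocontractions: Selection of Stable Fixed Points and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ceng, Petruşel and Yao proved that their Mann viscosity algorithms converge to the solution of a hierarchical variational inequality (HVI) exactly when the iterates are bounded and asymptotically regular. We determine how large the weight $\lambda\in(0,1)$ of the $\zeta$-strict pseudocontraction $T$ may be in the basic case: one mapping, constant $\lambda$, no inertia and a trivial extragradient step. Their criterion holds for $\lambda\le1-\zeta$. For every larger $\lambda$ there is a smooth planar example in which almost every run converges to a wrong fixed point. We then identify this limit. Let $T=I-\nabla\varphi$ on $\mathbf R^d$, where $\varphi$ is convex and $C^4$ with $L$-Lipschitzian gradient. Let the contraction be $C^2$, and let the viscosity parameters $\alpha_n$ be nonsummable and $o(1/n)$. For almost every $\lambda<1/L+1/L_\flat$ such that $1/\lambda$ is not a Hessian eigenvalue at a fixed point, almost every run converges to the solution of the HVI over the *linearly stable* fixed points. Here $L_\flat\le L$ is the infimal curvature of a quadratic majorant touching $\varphi$ at a minimizer. The bound on $\lambda$ is sharp. Moreover, $o(1/n)$ cannot be replaced by $O(1/n)$: for $\alpha_n=1/(n+1)$, almost every run can fail to converge.

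**Keywords:** viscosity approximation; strict pseudocontraction; over-relaxation; hierarchical variational inequality; edge of stability

**MSC:** 47H09; 47H10; 47J25; 90C25

## 1. Introduction and Preliminaries

Let $H$ be a real Hilbert space. A mapping $T:H\to H$ is called:

(i) a $\kappa$-contraction, where $\kappa\in[0,1)$, if $\|Tx-Ty\|\le\kappa\|x-y\|$ for all $x,y\in H$;

(ii) a $\zeta$-strict pseudocontraction [1], where $\zeta\in[0,1)$, if
$$\langle (I-T)x-(I-T)y,x-y\rangle\ge\tfrac{1-\zeta}{2}\|(I-T)x-(I-T)y\|^2\quad\forall x,y\in H.$$

Given a contraction $f$ and a nonempty closed convex set $S$, the HVI over $S$ asks for $p\in S$ with $\langle f(p)-p,q-p\rangle\le0$ for all $q\in S$. Its unique solution is the fixed point of $P_S\circ f$. The methods of Halpern [2], Moudafi [3] and Xu [4] compute this solution when $S$ is the fixed point set of a nonexpansive mapping.

In 2019, Ceng, Petruşel and Yao [5] took for $S$ the set of common fixed points of finitely many $\zeta$-strict pseudocontractions that also solve a pseudomonotone variational inequality $\mathrm{VI}(C,A)$. Their first algorithm reads
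$$\begin{cases}v_n=x_n+\sigma_n(x_n-x_{n-1}),\\ z_n=(1-\alpha_n)h_n+\alpha_nf(x_n),\\ x_{n+1}=\beta_nx_n+\gamma_nh_n+\delta_nT_nz_n,\end{cases}$$
where $h_n$ is a subgradient extragradient step from $v_n$ and $\beta_n+\gamma_n+\delta_n=1$. Their second algorithm has $\beta_nv_n$ in place of $\beta_nx_n$. For the solution $x^*$ of the HVI they proved the criterion
$$x_n\to x^*\iff \{x_n\}\text{ is bounded and }x_n-x_{n+1}\to0.\tag{1}$$
(They express boundedness in the equivalent form $\sup_n\|x_n-f(x_n)\|<\infty$.) One of their hypotheses is $\gamma_n\ge(\gamma_n+\delta_n)\zeta$, that is,
$$\delta_n\le(1-\beta_n)(1-\zeta).\tag{2}$$

A restriction such as (2) prevents the iterates from oscillating. The right side of (1) already excludes persistent oscillation, so one might expect (1) to hold without (2). We show that it does not, and we find what replaces it.

We work in the basic case of one mapping $T$, with $C=H$, $A=0$, $\sigma_n=0$ and $\delta_n=\lambda$. The two algorithms then coincide, so our counterexamples apply to both. The results are as follows.

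- Criterion (1) holds for all admissible data if and only if $\lambda\le1-\zeta$ (Proposition 1 and Theorem 2).
- For smooth gradient-type mappings on $\mathbf R^d$ with a strictly stable fixed point, and for $\alpha_n=o(1/n)$, the criterion survives beyond this bound for almost every starting point, under a nondegeneracy condition on $\lambda$. The point $x^*$ must then be replaced by the solution of the HVI over the stable fixed points (Theorem 1(i)).
- In the same setting, almost every run converges if $\lambda<1/L+1/L_\flat$, where the classical bound is $2/L$. The new bound is sharp (Theorems 1(ii) and 3).
- The condition $\alpha_n=o(1/n)$ cannot be weakened to $\alpha_n=O(1/n)$. In particular, the choice $\alpha_n=1/(n+1)$ used in [5] can destroy convergence (Theorem 2).

The closest work on such large steps concerns gradient descent at the "edge of stability" [6]. Damian, Nichani and Lee [7] discovered that small oscillations enforce the constraint $\lambda\|\nabla^2\varphi\|\le2$. They proved a finite-horizon approximation theorem for one unstable eigenvalue, and the idea that the stable set acts as a constraint is theirs. Averaged descriptions of the mechanism are developed in [8–10]. Convergence theorems for gradient descent started near a manifold of minimizers, with no viscosity term, are proved in [11–13]. The almost sure avoidance of unstable minimizers as limits is studied in [14].

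These works allow nonconvex functions. Theorem 1 needs convexity. In return it is global, gives convergence of the whole sequence, and identifies a limit that does not depend on the starting point. It allows any number of eigenvalues at the threshold and needs neither a manifold structure nor added noise. To our knowledge, this selection theorem and the thresholds $1/L+1/L_\flat$ and $o(1/n)$ are new. Lemma 6 uses the midpoint of consecutive iterates, as does the model in [15]. The measure used in Theorem 2 is the invariant measure of the Lotka–Volterra model in [7].

We shall use three standard facts.

**Lemma 1** (cf. [16]). *Let real sequences satisfy $s_{n+1}\le(1-t_n)s_n+t_nb_n$ and $t_n\in[0,1]$ for all large $n$, with $\sum t_n=\infty$. Then $\limsup s_n\le\limsup b_n$.*

Indeed, if $b>\limsup b_n$, then $(s_{n+1}-b)_+\le(1-t_n)(s_n-b)_+$ for large $n$.

**Lemma 2** ([17]). *If $T$ is a strict pseudocontraction, then $\mathrm{Fix}(T)$ is closed and convex. If $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$, then $z\in\mathrm{Fix}(T)$.*

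**Lemma 3** ([18], Theorem 18.15). *Let $\varphi$ be convex with $L$-Lipschitzian gradient and $\min\varphi=0$. Then*
$$\|\nabla\varphi(x)\|^2\le2L\varphi(x),\qquad \|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le L\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle .$$
*In particular, $I-\nabla\varphi$ is a $\zeta$-strict pseudocontraction whenever $L\le2/(1-\zeta)$.*

## 2. Main Results

In the basic case we have $h_n=v_n=x_n$, and the algorithms of [5] take the following form.

**Algorithm 1**

**Initial Step:** Choose $x_1\in H$ and $\lambda\in(0,1)$.

**Iteration Steps:** Put $z_n=(1-\alpha_n)x_n+\alpha_nf(x_n)$ and
$$x_{n+1}=G_nx_n:=(1-\lambda)x_n+\lambda Tz_n.$$

We call $\{x_n\}$ a *run*. Throughout, $T$ is a $\zeta$-strict pseudocontraction with $\Omega:=\mathrm{Fix}(T)\ne\emptyset$, $f$ is a $\kappa$-contraction, and
$$\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad\textstyle\sum_n\alpha_n=\infty.\tag{3}$$
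Let $x^*$ solve the HVI over $\Omega$, and put $F=f-I$. Then
$$\langle Fx,x-p\rangle\le-(1-\kappa)\|x-p\|^2+\langle Fp,x-p\rangle\quad\forall x,p\in H.\tag{4}$$
With $r_n=z_n-Tz_n$ we have $x_{n+1}=x_n+\lambda\alpha_nFx_n-\lambda r_n$ and $x_n+\lambda\alpha_nFx_n=z_n-(1-\lambda)\alpha_nFx_n$. Expanding the square gives
$$\begin{aligned}\|x_{n+1}-p\|^2\le{}&\|x_n-p\|^2+2\lambda\alpha_n\langle Fx_n,x_n-p\rangle+\alpha_n^2\|Fx_n\|^2\\&+2\alpha_n\|r_n\|\|Fx_n\|-\lambda\big(2\langle r_n,z_n-p\rangle-\lambda\|r_n\|^2\big).\end{aligned}\tag{5}$$

The usual argument reaches as far as $\lambda=1-\zeta$.

**Proposition 1.** *If $\lambda\le1-\zeta$, then (1) holds for every run.*

**Proof.** Only sufficiency needs proof. If the run is bounded and $x_n-x_{n+1}\to0$, then $r_n\to0$ and $z_n-x_n\to0$. By Lemma 2, all weak cluster points lie in $\Omega$, so $\limsup\langle Fx^*,x_n-x^*\rangle\le0$. For $p=x^*$ the last bracket in (5) is nonnegative. Hence (4) gives
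$$\|x_{n+1}-x^*\|^2\le(1-2\lambda(1-\kappa)\alpha_n)\|x_n-x^*\|^2+2\lambda\alpha_n\big(\langle Fx^*,x_n-x^*\rangle+o(1)\big),$$
and Lemma 1 applies. □

From now on we assume the following:

- $H=\mathbf R^d$ and $f$ is of class $C^2$;
- $T=I-\nabla\varphi$, where $\varphi$ is convex and of class $C^4$, $\nabla\varphi$ is $L$-Lipschitzian, and $\min\varphi=0$.

Thus $\Omega=\{\varphi=0\}$. Define
$$\Omega_\lambda=\{p\in\Omega:\lambda\|\nabla^2\varphi(p)\|\le2\},\qquad L_\flat=\inf\{\ell>0:\ \exists p\in\Omega\text{ with }\varphi\le\tfrac\ell2\|\cdot-p\|^2\}.$$
We have $L_\flat\le L$, and we read $1/0$ as $\infty$. The set $\Omega_\lambda$ consists of the fixed points at which the derivative of $G:=I-\lambda\nabla\varphi$ has spectral radius at most $1$. We call these points *stable*.

Lebesgue measure is denoted by $|\cdot|$, and "almost every run" refers to the starting point $x_1$. The letter $M$ denotes constants that may change from line to line. Uniformly on bounded sets,
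$$G_nx=Gx+\lambda\alpha_n(I-\nabla^2\varphi(x))Fx+O(\alpha_n^2).\tag{6}$$
On every bounded set, the derivatives $DG_n$ are uniformly bounded, uniformly Lipschitzian, and uniformly convergent to $DG$.

Call $\lambda$ *regular* if
$$\sum_n n^{-2}\int_B|\det DG_n(x)|^{-1/(2d)}\,dx<\infty\quad\text{for every ball }B.$$
Lemma 8 shows that, for given $\varphi$, $f$ and $\{\alpha_n\}$, almost every $\lambda$ is regular. The following hypotheses are used where stated.

**(H1)** Some $p_0\in\Omega$ satisfies $\tau:=2-\lambda\|\nabla^2\varphi(p_0)\|>0$.

**(H2)** $\lambda$ is regular, and $1/\lambda$ is not an eigenvalue of $\nabla^2\varphi(p)$ for any $p\in\Omega$.

**(H3)** $n\alpha_n\to0$.

Write $g_n=\nabla\varphi(x_n)$. A run is *dissipative* if it is bounded and there are a bounded real sequence $\{V_n\}$ and constants $c,M>0$ such that
$$V_{n+1}\le V_n-c\|g_n\|^2+M\alpha_n\quad\forall n\ge1.\tag{7}$$
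It suffices to check (7) for large $n$, since $M$ can be enlarged.

**Lemma 4.** *If $\lambda<1/L+1/L_\flat$, then (H1) holds and every run is dissipative.*

**Proof.** Choose $p\in\Omega$ and $\ell\in(0,L]$ with $\varphi\le\frac\ell2\|\cdot-p\|^2$ and $c:=\lambda(1/L+1/\ell-\lambda)>0$. Then $\lambda\|\nabla^2\varphi(p)\|\le\lambda\ell<2$, which gives (H1).

For $g=\nabla\varphi(x)$, convexity gives
$$\varphi(x)+\langle g,p+g/\ell-x\rangle\le\varphi(p+g/\ell)\le\|g\|^2/(2\ell).$$
By Lemma 3, it follows that
$$2\langle g,x-p\rangle\ge(1/L+1/\ell)\|g\|^2.\tag{8}$$
So the second line of (5) is at most $2\alpha_n\|r_n\|\|Fx_n\|-c\|r_n\|^2\le\alpha_n^2\|Fx_n\|^2/c$. Using (4) and $\|Fx_n\|\le2\|x_n-p\|+\|Fp\|$, we obtain for large $n$
$$\|x_{n+1}-p\|^2\le(1-\lambda(1-\kappa)\alpha_n)\|x_n-p\|^2+M\alpha_n.$$
Thus the run is bounded. Finally, (8) gives $\|Gx_n-p\|^2\le\|x_n-p\|^2-c\|g_n\|^2$. By (6), inequality (7) holds with $V_n=\|x_n-p\|^2$. □

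**Lemma 5.** *The function $p\mapsto\|\nabla^2\varphi(p)\|$ is convex on $\Omega$, so $\Omega_\lambda$ is closed and convex. Moreover, $\nabla^2\varphi(q)(q-p)=0$ for all $p,q\in\Omega$.*

**Proof.** For $p\in\Omega$ we have $\langle\nabla^2\varphi(p)u,u\rangle=\lim_{t\to0}2\varphi(p+tu)/t^2$, which is a limit of convex functions of $p$. Taking the supremum over unit vectors $u$ proves the first assertion. The second holds because $\nabla\varphi$ vanishes on the segment $[p,q]$. □

Under (H1), we denote by $x^\lambda$ the solution of the HVI over $\Omega_\lambda$.

The mapping $G$ may increase the distance to a stable fixed point. The next lemma supplies one correction term that works for all strictly stable fixed points, provided the gradient is small. It imposes no stability condition at the current point $x$.

**Lemma 6.** *Put*
$$v(x)=\tfrac\lambda2\nabla\varphi(x),\qquad Q(x)=\tfrac16D^3\varphi(x)[v(x),v(x),v(x)],\qquad W=2\lambda Q-\tfrac\lambda2\varphi.$$
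*Then $W$ is of class $C^1$, and $W$ and $\nabla W$ vanish on $\Omega$. For every bounded set $B$ there is $M$ such that, for $x\in B$ and $p\in B\cap\Omega$,*
$$\|Gx-p\|^2+W(Gx)\le\|x-p\|^2+W(x)-\big(2-\lambda\|\nabla^2\varphi(p)\|-M\|x-p\|\|v(x)\|\big)\|v(x)\|^2.\tag{9}$$

**Proof.** The assertions about $W$ hold because $\varphi\in C^4$, and $\varphi$ and $v$ vanish on $\Omega$.

Write $v=v(x)$ and $\bar x=x-v$, so that $Gx=x-2v$. By convexity,
$$\|Gx-p\|^2-\|x-p\|^2=2\lambda\langle\nabla\varphi(x),p+v-x\rangle\le2\lambda\big(\varphi(p+v)-\varphi(x)\big).\tag{10}$$
Since $\|v\|\le L\|x-p\|$ and $D^3\varphi$ is locally Lipschitzian, Taylor's formula at $p$ gives
$$\varphi(p+v)\le\tfrac12\|\nabla^2\varphi(p)\|\|v\|^2+Q(x)+O(\|x-p\|\|v\|^3).\tag{11}$$
Taylor's formula at $x$ gives
$$\begin{aligned}\varphi(\bar x)&=\varphi(x)-\tfrac2\lambda\|v\|^2+\tfrac12\langle\nabla^2\varphi(x)v,v\rangle-Q(x)+O(\|v\|^4),\\ \varphi(Gx)&=\varphi(x)-\tfrac4\lambda\|v\|^2+2\langle\nabla^2\varphi(x)v,v\rangle-8Q(x)+O(\|v\|^4).\end{aligned}$$
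Eliminating the Hessian term, we get
$$-\varphi(x)=-\varphi(\bar x)+\tfrac14\big(\varphi(Gx)-\varphi(x)\big)-\tfrac1\lambda\|v\|^2+Q(x)+O(\|v\|^4).\tag{12}$$

Next, $\|v(Gx)\|=O(\|v\|)$ and
$$v(Gx)+v=\tfrac\lambda2\big(\nabla\varphi(\bar x-v)+\nabla\varphi(\bar x+v)\big)=\lambda\nabla\varphi(\bar x)+O(\|v\|^2).$$
A cubic form is odd, and $D^3\varphi(Gx)-D^3\varphi(x)=O(\|v\|)$. Therefore
$$Q(x)+Q(Gx)=O\big(\|v\|^2\|\nabla\varphi(\bar x)\|+\|v\|^4\big).$$
By Lemma 3 and Young's inequality, this is at most $\varphi(\bar x)+O(\|v\|^4)$. In other words,
$$2Q(x)-\varphi(\bar x)\le Q(x)-Q(Gx)+O(\|v\|^4).\tag{13}$$
Substituting (11) and (12) into (10) and then using (13), we obtain (9). □

**Lemma 7.** *Assume (H1). If a run is bounded and $\operatorname{dist}(x_n,\Omega_\lambda)\to0$, then $x_n\to x^\lambda$.*

**Proof.** Fix $p\in\Omega$ with $\lambda\|\nabla^2\varphi(p)\|<2$, and put $V=\|\cdot-p\|^2+W$. Since $g_n\to0$, (9) gives $V(Gx_n)\le V(x_n)$ for large $n$.

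On the segment $[Gx_n,x_{n+1}]$ we have $\nabla V=2(x_n-p)+o(1)$. By Lemma 5, $\nabla^2\varphi(x_n)(x_n-p)\to0$. Hence (6) yields
$$V(x_{n+1})\le V(x_n)+2\lambda\alpha_n\big(\langle Fx_n,x_n-p\rangle+o(1)\big).$$
As $W(x_n)\to0$, it follows from (4) and Lemma 1 that
$$(1-\kappa)\limsup_n\|x_n-p\|^2\le\limsup_n\langle Fp,x_n-p\rangle.$$
Both sides are continuous in $p$. By Lemma 5 we may take $p=(1-t)x^\lambda+tp_0$ and let $t\downarrow0$. At $p=x^\lambda$ the right side is nonpositive, because all cluster points lie in $\Omega_\lambda$. □

It remains to show that almost every run approaches $\Omega_\lambda$. Excluding unstable limits is not enough, since a run could make infinitely many long visits to unstable fixed points. We therefore bound the length of such visits. The mappings $G_n$ need not be invertible, so we first estimate their preimages.

**Lemma 8.** *Almost every $\lambda\in(0,1)$ is regular. Let $\lambda$ be regular and put $\theta=1/(2d(d+2))$. For every ball $B$ there is $M$ such that, for all $n$, all $t\in(0,1]$ and all Borel sets $E$,*
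$$|\{x\in B:G_nx\in E,\ |\det DG_n(x)|\ge t\}|\le Mt^{-d-1}|E|,\tag{14}$$
$$|\{x\in B:G_nx\in E\}|\le Mn^2|E|^\theta.\tag{15}$$

**Proof.** We have $DG_n(x)=I-\lambda N_n(x)$ with $N_n(x)$ independent of $\lambda$. Direct integration shows that, for every complex $\mu$,
$$\int_0^1|1-\lambda\mu|^{-1/2}d\lambda\le\int_0^1|1-\lambda\operatorname{Re}\mu|^{-1/2}d\lambda\le3.$$
Factoring the determinant and applying Hölder's inequality, we get $\int_0^1|\det DG_n(x)|^{-1/(2d)}d\lambda\le3$. The first assertion follows from Tonelli's theorem, applied to the balls of integer radius about $0$.

At a point of $B$ where $|\det DG_n|\ge t$, the smallest singular value of $DG_n$ is at least a constant multiple of $t$. Since the $DG_n$ are uniformly Lipschitzian on bounded sets, there is $c>0$ such that $G_n$ is injective on every cube of side $ct$ containing such a point. Cover $B$ by $O(t^{-d})$ cubes of this side. By the change of variables formula, each cube contributes at most $|E|/t$ to the left side of (14). This proves (14).

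By regularity and Markov's inequality, the part of $B$ where $|\det DG_n|<t$ has measure at most $Mn^2t^{1/(2d)}$. Add this bound to (14). If $0<|E|\le1$, the choice $t=|E|^{1/(d+2)}$ gives (15). If $|E|=0$, let $t\to0$. If $|E|>1$, (15) is trivial. □

**Lemma 9.** *Assume (H2) and (H3), and let $q\in\Omega\setminus\Omega_\lambda$. There is $r=r(q)>0$ with the following property. For almost every dissipative run there is an integer $m\ge2$ such that*
$$\max_{n\le k\le mn}\|x_k-q\|>r\quad\text{for all large }n.$$

**Proof.** **Step 1.** We show that the points which stay near $q$ form a set of exponentially small measure.

The symmetric matrix $DG(q)$ has spectrum in $[-\mu,1]$, where $\mu=\lambda\|\nabla^2\varphi(q)\|-1>1$. Let $P$ be the orthogonal projection onto the eigenspace of $-\mu$. Let $\mu'\in[1,\mu)$ bound the moduli of the other eigenvalues, and put $\nu=(\mu+\mu')/2>1$. Choose $r\le1/2$ and $n_0$ such that
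$$\|DG_k(x)-DG(q)\|\le(\mu-\mu')/4\quad\text{for }\|x-q\|\le r,\ k\ge n_0.$$
Let $x,x'$ lie in this ball, and suppose that $u=x-x'$ satisfies $\|u-Pu\|\le\|Pu\|$. Then $\|u\|\le2\|Pu\|$, so for $k\ge n_0$ the vector $u'=G_kx-G_kx'$ satisfies
$$\|u'-Pu'\|\le\nu\|Pu\|\le\|Pu'\|.$$

For $n\ge n_0$, let $E_{n,m}$ be the set of points whose orbit, started at time $n$, stays in the ball up to time $mn$. By iterating the last inequality, every line parallel to a fixed eigenvector for $-\mu$ meets $E_{n,m}$ in a set of diameter at most $2r\nu^{-(m-1)n}$. Fubini's theorem gives
$$|E_{n,m}|\le\nu^{-(m-1)n}.\tag{16}$$

**Step 2.** We show that a dissipative run rarely meets a small Jacobian.

For $R\in\mathbf N$, let $X_R$ be the closed set of starting points whose runs satisfy
$$\|x_n\|\le R,\qquad\sum_{j=k}^{n-1}\|g_j\|^2\le R\Big(1+\sum_{j=k}^{n-1}\alpha_j\Big)\qquad(1\le k\le n).$$
By (7), every dissipative run starts in some $X_R$. It therefore suffices to treat a fixed $R$.

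By (H2) and compactness, there are $t\in(0,1]$, $\epsilon_0>0$ and $n_1$ such that $|\det DG_k(x)|\ge t$ whenever $\|x\|\le R$, $\|\nabla\varphi(x)\|\le\epsilon_0$ and $k\ge n_1$. Call an index $k$ *critical* for a run if $|\det DG_k(x_k)|<t$. For $x_1\in X_R$, the number $b(k,n)$ of critical indices in $[k,n)$ satisfies
$$b(k,n)\le n_1+R\epsilon_0^{-2}\Big(1+\sum_{j=k}^{n-1}\alpha_j\Big).$$
By (H3), for every $\eta>0$ the last sum is at most $M_\eta+\eta\log(n/k)$. Hence there is $M_1$, the same for all $x_1\in X_R$, such that
$$\theta^{-b(k,n)}\le M_1\sqrt{n/k}\qquad(1\le k\le n).\tag{17}$$
In particular $b(1,n)=O(\log n)$. So there are at most $\exp(O(\log^2n))$ possibilities for the set $J$ of critical indices in $[1,n)$.

**Step 3.** We pull $E_{n,m}$ back to time $1$.

Fix a possible $J$. Put $Y_n=E_{n,m}$ and, for $k<n$,
$$Y_k=\{x:\|x\|\le R,\ G_kx\in Y_{k+1},\text{ and }|\det DG_k(x)|\ge t\text{ if }k\notin J\}.$$
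Every $x_1\in X_R$ whose run has critical set $J$ and satisfies $x_n\in E_{n,m}$ belongs to $Y_1$.

If some $Y_k$ is null, then so is $Y_1$, by (15). Otherwise put $u_k=-\log|Y_k|$. By (14) and (15),
$$u_k\ge u_{k+1}-M\quad(k\notin J),\qquad u_k\ge\theta u_{k+1}-M-2\log n\quad(k\in J).$$
Multiply the $k$-th inequality by $\theta^{-b(k,n)}$ and sum. By (17),
$$\theta^{-b(1,n)}u_1\ge u_n-MM_1\sum_{k<n}\sqrt{n/k}-O(\sqrt n\log^2n)\ge u_n-M_2n,$$
where $M_2$ does not depend on $n$, $m$ or $J$.

Choose $m\ge2$ with $(m-1)\log\nu\ge M_2+1$. Then (16) and (17) give $u_1\ge\sqrt n/M_1$. Summing over $J$, we obtain
$$|\{x_1\in X_R:x_n\in E_{n,m}\}|\le\exp\big(O(\log^2n)-\sqrt n/M_1\big).$$
The right side is summable in $n$, and the Borel–Cantelli lemma completes the proof. □

Note that (H3) implies
$$\lim_{n\to\infty}\sum_{k=n}^{mn}\alpha_k=0\quad\text{for every fixed }m.\tag{18}$$

**Lemma 10.** *Assume (H2) and (H3). Almost every dissipative run has the following property. For every compact set $K$ disjoint from $\Omega_\lambda$, there are $\epsilon>0$ and an integer $m\ge2$ such that*
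$$\sum_{k=n}^{mn-1}\|g_k\|^2\ge\epsilon\quad\text{for all large }n\text{ with }x_n\in K.\tag{19}$$

**Proof.** Cover $\Omega\setminus\Omega_\lambda$ by countably many open balls $B(q_i,r_i/2)$, where $q_i\in\Omega\setminus\Omega_\lambda$ and $r_i=r(q_i)$. Discard the corresponding null sets from Lemma 9.

Finitely many of these balls cover $K\cap\Omega$. Let $m\ge2$ dominate their integers from Lemma 9. On the rest of $K$, the norm $\|\nabla\varphi\|$ has a positive lower bound, which gives (19) there.

Now let $x_n$ lie in one of these finitely many balls. Since $\langle g_j,x_j-q_i\rangle\ge0$, we have $\|Gx_j-q_i\|^2\le\|x_j-q_i\|^2+\|g_j\|^2$. By Lemma 9 and (6), for large $n$,
$$r_i^2<\max_{n\le k\le mn}\|x_k-q_i\|^2\le\frac{r_i^2}4+\sum_{j=n}^{mn-1}\big(\|g_j\|^2+M\alpha_j\big).$$
By (18), the sum in (19) is at least $r_i^2/2$ for large $n$. □

**Theorem 1.** *Let $T=I-\nabla\varphi$ on $\mathbf R^d$, where $\varphi$ is convex and $C^4$ with $L$-Lipschitzian gradient and $\min\varphi=0$. Let $f$ be a $C^2$ contraction. Assume (3), (H2) and (H3).*

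*(i) If (H1) holds, then for almost every $x_1\in\mathbf R^d$,*
$$x_n\to x^\lambda\iff\{x_n\}\text{ is bounded and }x_n-x_{n+1}\to0.$$

*(ii) If $\lambda<1/L+1/L_\flat$, then (H1) holds and $x_n\to x^\lambda$ for almost every $x_1\in\mathbf R^d$.*

*Here $x^\lambda\in\Omega_\lambda$ is the unique solution of $\langle(I-f)x^\lambda,x^\lambda-q\rangle\le0$ for all $q\in\Omega_\lambda$.*

**Proof.** Necessity in (i) is clear. We prove sufficiency in (i), together with (ii).

**Step 1.** We show that the runs in question are dissipative.

In (ii) this is Lemma 4, which also gives (H1). In (i), boundedness, $x_n-x_{n+1}\to0$ and (6) imply $g_n\to0$. Then (9) with $p=p_0$, together with (6), gives (7) for $V_n=\|x_n-p_0\|^2+W(x_n)$.

We now fix a dissipative run with the property in Lemma 10, and a closed ball $B$ containing it. Write $\Delta(x)=\operatorname{dist}(x,\Omega_\lambda)$.

**Step 2.** We show that $\liminf\Delta(x_n)=0$.

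Otherwise a tail of the run lies in a compact set disjoint from $\Omega_\lambda$. By (7), (18) and (19), $V_{mn}\le V_n-c\epsilon/2$ for all large $n$. Iterating this contradicts the boundedness of $\{V_n\}$.

**Step 3.** We construct a local Lyapunov function for $\Omega_\lambda$.

For small $\rho>0$, put
$$t=\rho^{3/2},\qquad S=(1-t)\Omega_\lambda+tp_0\subset\Omega_\lambda,\qquad U=\operatorname{dist}(\cdot,S)^2+W.$$
For $x\in B$ we have
$$\Delta(x)\le\operatorname{dist}(x,S)\le\Delta(x)+Mt,\qquad\|\nabla\varphi(x)\|\le L\Delta(x).$$
Taylor's formula at the nearest point of $\Omega_\lambda$ also gives $0\le\frac\lambda2\varphi(x)\le\frac12\Delta(x)^2+M\Delta(x)^3$. These constants do not depend on $\rho$. Thus, if $\rho$ is small enough,
$$\tfrac12\big(\Delta(x)^2-\rho^2\big)\le U(x)\le\Delta(x)^2+\tfrac12\rho^2\quad\text{for }x\in B\text{ with }\Delta(x)\le(4+3L)\rho.\tag{20}$$

Suppose that $\Delta(x_k)\le3\rho$, and apply (9) with $p=P_Sx_k$. By Lemma 5,
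$$2-\lambda\|\nabla^2\varphi(p)\|\ge\tau\rho^{3/2},\qquad\text{whereas}\qquad\|x_k-p\|\|v(x_k)\|=O(\rho^2).$$
Hence, for small $\rho$, (9) and (6) give $c_\rho>0$ such that
$$U(x_{k+1})\le U(x_k)-c_\rho\|g_k\|^2+M\alpha_k\quad\text{whenever }\Delta(x_k)\le3\rho.\tag{21}$$
Also $\Delta(x_{k+1})\le(1+L)\Delta(x_k)+M\alpha_k$. So (20) shows that, for large $k$,
$$\Delta(x_k)\le3\rho\ \text{ and }\ U(x_{k+1})\le3\rho^2\quad\Longrightarrow\quad\Delta(x_{k+1})\le\sqrt7\,\rho<3\rho.\tag{22}$$

**Step 4.** We show that $x_n\to x^\lambda$.

Fix a small $\rho$. Call $n$ *good* if $\Delta(x_n)\le3\rho$ and $U(x_n)\le2\rho^2$. By Step 2 and (20), there are arbitrarily large good indices.

Take $\epsilon$ and $m$ from Lemma 10 for $K=\{x\in B:\Delta(x)\ge\rho/2\}$. By (18), for all large $n$,
$$M\sum_{k=n}^{mn}\alpha_k\le\min\{\rho^2,c_\rho\epsilon\},$$
with $M$ as in (21). Let $n$ be large and good. There are two cases.

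- If $U(x_n)\le\rho^2$, then $n+1$ is good, by (21) and (22).
- If $U(x_n)>\rho^2$, then $x_n\in K$, by (20). Induction with (21) and (22) gives $U(x_k)\le3\rho^2$ and $\Delta(x_k)\le3\rho$ for $n\le k\le mn$. Summing (21) and using (19), we get $U(x_{mn})\le U(x_n)$. Thus $mn$ is good.

In both cases there is a later good index, and $\Delta(x_k)\le3\rho$ in between. Hence $\limsup\Delta(x_n)\le3\rho$. Since $\rho$ can be arbitrarily small, $\Delta(x_n)\to0$, and Lemma 7 gives $x_n\to x^\lambda$. □

We have $x^\lambda=x^*$ exactly when $x^*$ is stable. Theorem 1 therefore also decides when the usual limit persists beyond the classical bound $\lambda=2/L$.

We finish with the examples that prove sharpness. The first shows that neither the bound in Proposition 1 nor the order $o(1/n)$ in (H3) can be improved. Put $\Sigma_n=\sum_{k<n}\alpha_k$.

**Theorem 2.** *Let $\zeta\in(0,1)$, $\lambda\in(1-\zeta,1)$ and $c>0$. Take $H=\mathbf R^2$ and $f=0$. There is a convex $C^\infty$ function $\varphi$ with $L$-Lipschitzian gradient such that $T=I-\nabla\varphi$ is a $\zeta$-strict pseudocontraction and*
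$$\lambda<1/L+1/L_\flat,\qquad\Omega=[0,\infty)\times\{0\},\qquad x^*=(0,0),\qquad x^\lambda=(1,0).$$
*For every sequence $\{\alpha_n\}\subset(0,\frac12]$ satisfying (3), hypotheses (H1) and (H2) hold, and:*

*(i) every run is bounded, and a run starting outside $\mathbf R\times\{0\}$ can converge only to $(1,0)$;*

*(ii) if $n\alpha_n\to0$, then almost every run converges to $(1,0)$, so (1) fails;*

*(iii) if $\limsup_n\Sigma_n/\log n\ge c$, then almost every run fails to converge.*

**Proof.** **Step 1.** We construct $\varphi$.

Let $w$ be the convolution of $\max\{9,s+10\}$ with an even smooth probability density that is positive exactly on $(-1,1)$. Then $w$ is convex, $w\ge9$, $0\le w'\le1$, and $w''$ is bounded. Also $w(s)\ge s+10$, with equality exactly for $s\ge0$.

Fix an even smooth function $\omega$, supported in $[-1,1]$, with $0\le\omega\le1.1$ and $\omega(t)=1+t^2$ near $0$. For small $\eta>0$, define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(t)=\omega(t/\eta)$. Then $\psi'$ is bounded, $0<\psi(t)\le t^2$ for $t\ne0$, and
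$$0\le t\psi'(t)-\psi(t)=\int_0^tu\psi''(u)\,du\le\eta^2.$$
Put
$$\Phi(s,y)=w(s)\,\psi\big(y/w(s)\big)+\eta^2\big(w(s)-s-10\big).$$
With $t=y/w$ and $e=(-tw',1)^{\mathsf T}$, differentiation gives
$$\nabla\Phi=\big(w'(\psi-t\psi')+\eta^2(w'-1),\ \psi'\big),\qquad\nabla^2\Phi=\frac{\psi''}{w}\,ee^{\mathsf T}+(\eta^2+\psi-t\psi')\,w''\operatorname{diag}(1,0).$$
So $\Phi$ is convex with bounded gradient. For all small $\eta$,
$$\|\nabla^2\Phi\|\le\tfrac{1.1}9(1+\eta^2)+\eta^2\max w''\le\tfrac18.$$

Fix $\varepsilon\in(0,\lambda/8]$, independent of $\eta$, with $2/\lambda+\varepsilon\le2/(1-\zeta)$. Define
$$\varphi(s,y)=\tfrac b2y^2+\varepsilon\Phi(s,y),\qquad b=\frac2\lambda-\frac\varepsilon{11},\qquad L=b+\frac\varepsilon8.$$
Then $\nabla\varphi$ is $L$-Lipschitzian, and $T$ is a $\zeta$-strict pseudocontraction by Lemma 3. We have $\Omega=[0,\infty)\times\{0\}$, and on this set
$$\nabla^2\varphi(s,0)=\operatorname{diag}(0,a(s)),\qquad a(s)=b+\frac\varepsilon{s+10}>\frac1\lambda.$$
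Hence $\Omega_\lambda=[1,\infty)\times\{0\}$, $x^*=(0,0)$ and $x^\lambda=(1,0)$.

**Step 2.** We verify the hypotheses and prove (ii).

Let $p=(s_0,0)$ with $s_0>0$. If $\|u\|\le s_0/2$, then $\Phi(p+u)\le2\|u\|^2/s_0$. If $\|u\|>s_0/2$, then $\Phi(p+u)\le M\|u\|\le2M\|u\|^2/s_0$. Letting $s_0\to\infty$ gives $L_\flat\le b$. Since $L+b=4/\lambda-5\varepsilon/88$,
$$\frac1L+\frac1{L_\flat}\ge\frac1L+\frac1b\ge\frac4{L+b}>\lambda.$$
By Lemma 4, (H1) holds and all runs are bounded.

The symmetric matrix
$$DG_n(x)=(1-\lambda\alpha_n)I-\lambda(1-\alpha_n)\nabla^2\varphi\big((1-\alpha_n)x\big)\tag{23}$$
differs in norm by at most $\varepsilon$ from $\operatorname{diag}(1-\lambda\alpha_n,\,-1+(2-\lambda)\alpha_n)$. As $\alpha_n\le\frac12$, its first diagonal entry is at least $1/4$ and its second is at most $-\lambda/4$. Thus $\det DG_n\le-\lambda/16$, so $\lambda$ is regular and (H2) holds. Assertion (ii) now follows from Theorem 1(ii).

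The same bounds show that $\operatorname{diag}(1,-1)\circ G_n$ is strongly monotone. Hence $G_n$ is injective.

**Step 3.** We prove (i).

Write $x_n=(s_n,y_n)$, and let $y_1\ne0$. Each $G_n$ maps the line $y=0$ into itself. By the mean value theorem,
$$|y_{n+1}|\ge\tfrac\lambda4|y_n|>0.\tag{24}$$
Suppose that the run converges. By (6), its limit is a point $(\bar s,0)\in\Omega$. By (23) and the mean value theorem, $y_{n+1}/y_n\to1-\lambda a(\bar s)$. Since $y_n\to0$, we must have $\lambda a(\bar s)\le2$. So the limit is stable, and it equals $(1,0)$ by Lemma 7.

**Step 4.** We show that convergence to $(1,0)$ forces an expansion of weighted area.

The Jacobian of $G_n$ at $x_n$ with respect to the measure $d\mathfrak m=ds\,dy/|y|$ is
$$J_n=|\det DG_n(x_n)|\,|y_n|/|y_{n+1}|>0.$$
Near $(1,0)$ we have exactly
$$\varphi(s,y)=\tfrac12a(s)y^2+\tfrac14h(s)y^4,\qquad h(s)=\frac{\varepsilon}{3\eta^2(s+10)^3}.$$
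Consider a run with $y_1\neq0$ that converges to $(1,0)$. Put $(\tilde s_n,\tilde y_n)=(1-\alpha_n)x_n$. Then
$$\chi_n:=y_{n+1}/y_n=1-\lambda\alpha_n-\lambda(1-\alpha_n)\big(a(\tilde s_n)+h(\tilde s_n)\tilde y_n^2\big)\to-1.$$
Below, $a'$, $a''$ and $h$ are evaluated at $s=1$. By (23),
$$DG_n(x_n)=\begin{pmatrix}1-\lambda\alpha_n-(\frac\lambda2a''+o(1))y_n^2&-(\lambda a'+o(1))y_n\\-(\lambda a'+o(1))y_n&\chi_n-(2\lambda h+o(1))y_n^2\end{pmatrix}.$$
Dividing the determinant by $\chi_n$, we obtain
$$\log J_n=-(\lambda+o(1))\alpha_n+(\Theta+o(1))y_n^2,\qquad\Theta=2\lambda h-\tfrac\lambda2a''+\lambda^2(a')^2.\tag{25}$$

Since $a'<0$, the first coordinate obeys
$$s_{n+1}-s_n=-(\lambda+o(1))\alpha_n+\big(\tfrac\lambda2|a'|+o(1)\big)y_n^2.$$
As $\{s_n\}$ converges and $\Sigma_n\to\infty$, it follows that $\sum_{k<n}y_k^2=(2/|a'|+o(1))\Sigma_n$. Hence (25) gives
$$\sum_{k<n}\log J_k=\big(2\Theta/|a'|-\lambda+o(1)\big)\Sigma_n.\tag{26}$$
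The function $a$ does not depend on $\eta$, whereas $h(1)\to\infty$ as $\eta\to0$. We now fix $\eta$ so small that $2\Theta/|a'|-\lambda>3/c$. This choice does not depend on $\{\alpha_n\}$.

**Step 5.** We prove (iii).

For $j\in\mathbf N$, let $Z_j$ be the closed set of starting points such that $|y_1|\ge1/j$ and
$$\|x_n\|\le j,\qquad\prod_{k<n}J_k\ge j^{-1}e^{3\Sigma_n/c}\qquad\forall n\ge1.$$
By Step 3 and (26), every convergent run with $y_1\ne0$ starts in some $Z_j$.

By (24), the injective mapping $G_{n-1}\circ\dots\circ G_1$ sends $Z_j$ into
$$\{(s,y):|s|\le j,\ j^{-1}(\lambda/4)^n\le|y|\le j\}.$$
This set has $\mathfrak m$-measure at most $M_jn$, with $M_j$ independent of $n$. The change of variables formula therefore gives
$$j^{-1}e^{3\Sigma_n/c}\,\mathfrak m(Z_j)\le M_jn\quad\forall n\ge1.$$
Under the assumption in (iii), $e^{3\Sigma_n/c}\ge n^2$ for infinitely many $n$. Thus $\mathfrak m(Z_j)=0$, and hence $|Z_j|=0$, for every $j$. □

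In Theorem 2, take $\delta_n=\lambda$, a constant $\gamma_n\in(0,\min\{\lambda,1-\lambda\})$, and $\beta_n=1-\gamma_n-\lambda$. Then every hypothesis of [5] holds except (2). For $c=1$, one and the same mapping $T$ gives almost everywhere convergence to the wrong point when $\alpha_n=1/((n+2)\log(n+2))$, and almost everywhere nonconvergence when $\alpha_n=1/(n+1)$.

The second example shows that the bound in Theorem 1(ii) cannot be increased.

**Theorem 3.** *Let $0<\ell\le L$ and $1/L+1/\ell<\lambda_0<1$. Take $H=\mathbf R$ and $f=0$. There are $\bar\alpha>0$ and a convex $C^\infty$ function $\varphi$ with $L$-Lipschitzian derivative, $\min\varphi=0$, $L_\flat\le\ell$ and $\varphi''=0$ on $\Omega$, such that the following holds. For every $\lambda\in[\lambda_0,1)$ and every nonincreasing sequence satisfying (3) with $\alpha_1\le\bar\alpha$, there is an open interval of starting points whose runs do not converge.*

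Since $\varphi''=0$ on $\Omega$, hypothesis (H1) holds for all these $\lambda$, and (H2) holds for almost all of them.

**Proof.** Choose $\xi>0$ with $R:=\frac12(1/L+1/\ell)+3\xi<\lambda_0/2$. Put
$$a=\tfrac12(1/\ell-1/L)+2\xi,\qquad\varphi_0(x)=\max_{0\le t\le1}\Big(t(|x|-a)-\frac{t^2}{2L}\Big).$$
Let $\varphi$ be the convolution of $\varphi_0$ with a smooth probability density supported in $[-\xi,\xi]$. It is convex and nonnegative, and $\varphi'$ is $L$-Lipschitzian. It vanishes on $[-\xi,\xi]$, so $\Omega$ is a nondegenerate interval and $\varphi''=0$ on $\Omega$. Moreover, $\varphi'(x)=\operatorname{sign}x$ for $|x|\ge R$. Using $t\ge t^2$, we get
$$\varphi(x)\le\varphi_0(|x|+\xi)\le\max_{0\le t\le1}\Big(t|x|-\frac{t^2}{2\ell}\Big)\le\frac\ell2x^2,$$
so $L_\flat\le\ell$.

Choose $\bar\alpha\in(0,1)$ with $(1-\bar\alpha)(\lambda_0/2-2\bar\alpha)\ge R$. The numbers $e_n=\lambda/(2-\lambda\alpha_n)$ are nonincreasing and lie in $[\lambda/2,\lambda/2+\alpha_1]$. Let $|x_1-e_1|<\alpha_1$. We claim that
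$$\big||x_n|-e_n\big|\le\alpha_1+e_1-e_n\le2\alpha_1\quad\forall n\ge1.$$
If this holds for $n$, then $(1-\alpha_n)|x_n|\ge R$, and so
$$x_{n+1}=-\operatorname{sign}(x_n)\big[e_n-(1-\lambda\alpha_n)(|x_n|-e_n)\big].$$
The bracket is positive and is at least as close to $e_n$ as $|x_n|$ is. This gives the claim for $n+1$. Thus the run alternates in sign and satisfies $|x_n|\ge R$ for all $n$. □

**Remark 1.** Theorems 1 and 2 settle the role of the viscosity parameters whenever $\alpha_n\le\frac12$ and $n\alpha_n$ has a limit in $[0,\infty]$. For such a sequence, the conclusion of Theorem 1(ii) holds for all data satisfying its other hypotheses if and only if this limit is $0$. We do not decide the irregular case in which $\Sigma_n=o(\log n)$ but $n\alpha_n\not\to0$. Nor do we identify the limit beyond $\lambda=1-\zeta$ for several mappings, for mappings that are not of gradient type, or in infinite dimensions.
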